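# A short proof of the universal approximation property of a neural network based on a nonlinear diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda (2023) stated a universal approximation theorem for a neural network governed by a nonlocal semilinear heat equation with a non-polynomial Lipschitz activation function. His proof passes through a fully discrete scheme, degree theory and finite element error estimates.

This paper gives a short, self-contained proof of the same theorem. We show that the network reproduces every network with one hidden layer exactly. The weights are written in terms of the dual basis of finitely many explicit functions, and the solution is then checked by substitution. No discretization or error estimate is needed.

**Mathematics Subject Classification:** 35K58; 41A30; 68T07

**Keywords:** Universal approximation theorem; PDE-based neural network; Heat semigroup; Dual basis

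## 1 Introduction

A deep neural network can be modeled by an evolution equation in which time measures depth. If the units of a layer are also indexed by a continuous variable, the state becomes a function and the weight matrices become integral kernels. Honda [8] studied such a model with a diffusion term. His main theorem says that its outputs are dense in the continuous functions on any compact set of inputs.

For networks with one hidden layer, density is classical [4, 10]. Three features of Honda's model stand in the way of using this fact. The encoding of the input is prescribed, there is no bias parameter, and diffusion immediately mixes the output of the units with the input that they are supposed to read.

Our observation is that linear algebra undoes this mixing. Suppose that each of finitely many units emits a signal that is constant in time. The state is then a linear combination of finitely many known functions, whose coefficients are the constant 1, the inputs and the signals. As long as these functions are linearly independent, their dual basis recovers every coefficient. We can therefore feed each unit a fixed affine function of the input, and its signal is then constant in time, as was supposed.

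Sections 2 and 3 fix the notation and the model. Section 4 states the theorem, and Sect. 5 discusses earlier work. Section 6 contains two lemmas, and Sect. 7 the proof. Section 8 concludes. The appendix recalls why the model is well posed.

## 2 Notations

Let $I=(0,1)$ and $\mathcal H_T=(0,T)\times I\times I$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of the real space $L_2(I)$, and $\chi_E$ for the indicator function of a set $E$.

Fix $\nu>0$, and put $e_n(x)=\sqrt2\sin n\pi x$ and $\lambda_n=\nu n^2\pi^2$. The Dirichlet heat semigroup is

$$
S(t)f=\sum_{n=1}^\infty e^{-\lambda_nt}(f,e_n)\,e_n\qquad(t\ge0).
$$

This formula shows that $S(t)$ is injective, that $\|S(t)f\|\le\|f\|$, and that $t\mapsto S(t)f$ is continuous from $[0,\infty)$ to $L_2(I)$.

Functions $f_1,\dots,f_N\in L_2(I)$ are linearly independent exactly when their Gram matrix $G=[(f_i,f_k)]_{i,k}$ is invertible. In that case their *dual basis* is

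$$
f_i^*=\sum_{k=1}^N(G^{-1})_{ik}f_k,\qquad\text{so that}\qquad (f_i^*,f_k)=\delta_{ik}. \tag{2.1}
$$

## 3 Formulation: the diffusion network

Let $T>0$ and $J\in\mathbb N$, and let $I_j=((j-1)/J,\,j/J]$ for $1\le j\le J$. For an input $\xi\in\mathbb R^J$, the state $u$ of the network of [8] solves

$$
\begin{cases}
u_t-\nu u_{xx}=\phi\Big(\displaystyle\int_I w_1(t,x,y)\,u(t,y)\,dy\Big)&\text{in }(0,T)\times I,\\[4pt]
u=1&\text{on }(0,T)\times\partial I,\\[2pt]
u(0,\cdot)=u_0:=\sum_{j=1}^J\xi_j\chi_{I_j}.
\end{cases}\tag{3.1}
$$

The output is $(w_0,u(T))$. Here $\phi$ is the activation function, and $w_0,w_1$ are the weights.

Let $W(t)$ be the integral operator with kernel $w_1(t,\cdot,\cdot)$. Duhamel's formula for $u-1$ turns (3.1) into

$$
u(t)=1+S(t)(u_0-1)+\int_0^tS(t-s)\,\phi\big(W(s)u(s)\big)\,ds. \tag{3.2}
$$

**Theorem 1** *Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz continuous and $w_1\in L_2(\mathcal H_T)$. For each $\xi\in\mathbb R^J$, equation (3.2) has exactly one solution in $C([0,T];L_2(I))$, and this is the unique weak solution of (3.1).*

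This is standard, and a proof is given in the appendix. We denote the solution by $u(t,x;w_1,\xi)$.

## 4 Main result

The following is Theorem 3 of [8], with the same hypotheses and conclusion.

**Theorem 2** *Let $T>0$ and $\nu>0$, and let $\phi:\mathbb R\to\mathbb R$ be Lipschitz continuous and not a polynomial. For every compact $K\subset\mathbb R^J$, every $F\in C(K)$ and every $\varepsilon>0$, there are $w_0\in L_2(I)$ and $w_1\in L_2(\mathcal H_T)$ with*

$$
\sup_{\xi\in K}\Big|F(\xi)-\int_Iw_0(x)\,u(T,x;w_1,\xi)\,dx\Big|<\varepsilon .
$$

*Remark 1* The proof gives more. For any affine functions $\ell_1,\dots,\ell_M:\mathbb R^J\to\mathbb R$ and any real $c_1,\dots,c_M$, it produces weights such that

$$
\int_Iw_0(x)\,u(T,x;w_1,\xi)\,dx=\sum_{m=1}^Mc_m\,\phi\big(\ell_m(\xi)\big)\qquad\text{for all }\xi\in\mathbb R^J. \tag{4.1}
$$

## 5 Comparison with existing works

The only earlier proof of Theorem 2 that we know of is in [8, Sects. 6 and 7]. It starts from the density theorem of Leshno, Lin, Pinkus and Schocken [10] and replaces (3.1) by a Galerkin scheme with Padé time stepping. It then solves a linear system for the output weights (Lemma 2 there), bounds them uniformly in the spatial mesh by degree theory (Lemma 3), and solves a second system for the hidden weights (Lemma 4). Finally it returns to (3.1) through the error estimates of Fujita and Mizutani [7], under a condition linking the two mesh sizes (Lemma 5).

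We keep several ideas from [8]. These are the reduction to one hidden layer, a kernel that vanishes until shortly before time $T$, one subinterval for each unit, the use of the boundary value 1 to create a bias, and the injectivity of the heat semigroup.

Keeping the input in one part of the state while the result accumulates in another is also a known idea. It underlies the universality results for augmented neural ODEs of Zhang, Gao, Unterman and Arodz [13] and of Aizawa, Kimura and Matsui [1]; see also Kidger [9, Sect. 2.4.2]. Rakotomalala and Zimmer [12, Theorem 4.3] use a triangular system of two diffusive fields in a similar way, with a freely chosen input operator and bias. Chen, He and Tai [3] treat neural flows in Hilbert spaces, again with a free input map and bias. These results do not cover (3.1), which has one scalar field, a fixed encoding and no bias. Dual families are a classical tool in the control of the heat equation [6], where they are infinite families of functions of time. We need only the finite-dimensional formula (2.1).

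The contributions of this paper are as follows.

(i) A time-dependent dual basis separates the input from the result inside the single equation (3.1). This replaces the discrete scheme and Lemmas 2–5 of [8].

(ii) The representation (4.1) is exact, and its weights are visibly independent of the input. Uniformity over $K$ therefore needs no further argument.

No result of [8] is used. We also include a proof of the classical density theorem, so that no part of the approximation argument rests on a citation.

## 6 Preliminary results

The first lemma is due to Leshno et al. [10]. Its proof is not new: it combines Cybenko's duality argument [4] with the smoothing and differentiation argument of [10]; see also [11].

**Lemma 1** *Let $\phi$ be continuous and not a polynomial, and let $K\subset\mathbb R^J$ be compact. Then the functions $\xi\mapsto\phi(a\cdot\xi+b)$, with $a\in\mathbb R^J$ and $b\in\mathbb R$, span a dense subspace of $C(K)$.*

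*Proof* By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed Borel measure $\mu$ on $K$ that annihilates these functions is zero. For $\rho\in C_0^\infty(\mathbb R)$, the function $\psi(s)=\int\phi(s+b)\rho(b)\,db$ is smooth. By Fubini's theorem, $\int_K\psi(a\cdot\xi)\,d\mu(\xi)=0$ for all $a$. Applying $\partial_a^\gamma$ at $a=0$, for a multi-index $\gamma$ of length $k\ge0$, gives

$$
\psi^{(k)}(0)\int_K\xi^\gamma\,d\mu(\xi)=0 .
$$

The number $\psi^{(k)}(0)$ is the value at $\rho$ of the distribution $\phi^{(k)}$. Since $\phi$ is not a polynomial, it is nonzero for some $\rho$. Hence $\mu$ annihilates all polynomials, and $\mu=0$ by the Weierstrass theorem. □

Next we introduce the functions from which the solution will be built. Let $E_m=\big(\frac1{m+1},\frac1m\big)$ for $m\ge1$. For $t,s\ge0$, put

$$
\begin{aligned}
p_0(t)&=1-S(t)1+\phi(0)\int_0^tS(r)1\,dr,\\
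p_j(t)&=S(t)\chi_{I_j}\qquad(1\le j\le J),\\
q_m(s)&=\int_0^1S(\theta s)\chi_{E_m}\,d\theta .
\end{aligned}\tag{6.1}
$$

These are continuous curves in $L_2(I)$, and $q_m(0)=\chi_{E_m}$. A change of variable gives

$$
\int_\tau^tS(t-s)\chi_{E_m}\,ds=(t-\tau)\,q_m(t-\tau)\qquad(t\ge\tau). \tag{6.2}
$$

**Lemma 2** *For every $M$, the functions $p_0(T),\dots,p_J(T),\chi_{E_1},\dots,\chi_{E_M}$ are linearly independent in $L_2(I)$.*

*Proof* For $f\in L_2(I)$, the sine coefficients of $S(T)f$ and of $\int_0^TS(r)f\,dr$ are bounded by $e^{-\lambda_nT}\|f\|$ and $\lambda_n^{-1}\|f\|$, respectively. Both sine series therefore converge uniformly. Thus every $p_j(T)$ is continuous on $[0,1]$. At $x=0$, the function $p_0(T)$ equals 1 and the others vanish.

Suppose that $\sum_{j=0}^J\alpha_jp_j(T)+\sum_{m=1}^M\beta_m\chi_{E_m}=0$. The second sum is a step function that vanishes near 0. It has no jumps, because the first sum is continuous. Hence all $\beta_m$ vanish. Evaluation at $x=0$ now gives $\alpha_0=0$. What remains is $S(T)\sum_{j=1}^J\alpha_j\chi_{I_j}=0$, so the other $\alpha_j$ vanish because $S(T)$ is injective. □

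## 7 Proof of Theorem 2

By Lemma 1, it suffices to prove (4.1). Put $\xi_0=1$ and write $\ell_m(\xi)=\sum_{j=0}^Ja_{mj}\xi_j$.

*The weights.* The Gram determinant of $p_0(t),\dots,p_J(t),q_1(s),\dots,q_M(s)$ is continuous in $(t,s)$. By Lemma 2, it is nonzero at $(T,0)$. We can therefore fix $\tau\in(0,T)$ so close to $T$ that

$$
p_0(t),\dots,p_J(t),\ q_1(t-\tau),\dots,q_M(t-\tau)
$$

are linearly independent for every $t\in[\tau,T]$. Let $p_0^*(t),\dots,p_J^*(t),q_1^*(t),\dots,q_M^*(t)$ be their dual basis. Define $w_1=0$ for $t<\tau$, and

$$
\begin{aligned}
w_1(t,x,y)&=\sum_{m=1}^M\chi_{E_m}(x)\sum_{j=0}^Ja_{mj}\,p_j^*(t)(y)\qquad(\tau\le t\le T),\\
w_0&=\sum_{m=1}^Mc_m\Big(\phi(0)\,p_0^*(T)+\frac{q_m^*(T)}{T-\tau}\Big).
\end{aligned}\tag{7.1}
$$

By (2.1), the dual basis is continuous from $[\tau,T]$ to $L_2(I)$. Hence $w_1\in L_2(\mathcal H_T)$ and $w_0\in L_2(I)$. Neither weight depends on $\xi$.

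*The solution.* Fix $\xi\in\mathbb R^J$, put $z_m=\phi(\ell_m(\xi))-\phi(0)$, and consider the source term

$$
g(t)=\begin{cases}\phi(0)&(t<\tau),\\[2pt] \phi(0)+\sum_{m=1}^Mz_m\chi_{E_m}&(t\ge\tau).\end{cases}
$$

Let $U(t)=1+S(t)(u_0-1)+\int_0^tS(t-s)g(s)\,ds$ be the solution of the linear heat equation with this source. By (6.1) and (6.2),

$$
U(t)=\sum_{j=0}^J\xi_j\,p_j(t)+(t-\tau)\sum_{m=1}^Mz_m\,q_m(t-\tau)\qquad(\tau\le t\le T). \tag{7.2}
$$

For $t\ge\tau$, this gives $(p_j^*(t),U(t))=\xi_j$, and so $W(t)U(t)=\sum_m\ell_m(\xi)\chi_{E_m}$. Since the $E_m$ are disjoint, it follows that

$$
\phi\big(W(t)U(t)\big)=g(t).
$$

The same identity holds for $t<\tau$, where $W(t)=0$. Thus $U$ solves (3.2), and by uniqueness $U=u(\cdot,\cdot\,;w_1,\xi)$.

*The output.* Pairing $w_0$ with (7.2) at $t=T$ gives

$$
(w_0,U(T))=\sum_{m=1}^Mc_m\big(\phi(0)+z_m\big)=\sum_{m=1}^Mc_m\,\phi\big(\ell_m(\xi)\big).
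$$

This is (4.1), and Theorem 2 is proved. □

*Remark 2* The extension to several space dimensions is proposed in [8, Sect. 9], and the same proof gives it. Replace $I$ by a nonempty bounded open set $\Omega\subset\mathbb R^d$, $S(t)$ by its Dirichlet heat semigroup, and the $\chi_{I_j}$ by any $J$ linearly independent functions in $L_2(\Omega)$.

Only Lemma 2 needs a change. The functions $p_0(T)-1,p_1(T),\dots,p_J(T)$ lie in the domain of the Dirichlet Laplacian, hence in $H_0^1(\Omega)$, whereas $1\notin H_0^1(\Omega)$ by Poincaré's inequality. Since $S(T)$ is injective, $p_0(T),\dots,p_J(T)$ are linearly independent. Now take $M+J+1$ disjoint balls in $\Omega$. By the Steinitz exchange lemma, the indicators of some $M$ of them can be added to this family without losing independence. These balls serve as $E_1,\dots,E_M$.

*Remark 3* Whether the theorem persists for $\nu=0$ is left open in [8, Remark 5]. In general it does not. The equation is then $u_t=\phi(W(t)u)$, with no boundary condition. If $\phi(0)=0$, as for ReLU or $\tanh$, the input $\xi=0$ gives $u\equiv0$ for all weights. Hence $F\equiv1$ cannot be approximated on a set $K$ containing 0.

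## 8 Conclusion

The diffusion network (3.1) is a universal approximator because its outputs include all networks with one hidden layer. Beyond well-posedness, the proof of this inclusion uses the linear independence of finitely many functions at one instant and the continuity of a determinant. Since (4.1) is exact, every error bound for networks with $M$ hidden units also holds for (3.1), with operators $W(t)$ of rank at most $M$. The argument gives no useful bound on the size of the weights, which involve the inverse of a possibly ill-conditioned Gram matrix.

## Appendix: Proof of Theorem 1

Let $L$ be a Lipschitz constant of $\phi$, and put $\kappa(t)=L\|w_1(t,\cdot,\cdot)\|_{L_2(I\times I)}$, so that $\kappa\in L_2(0,T)$. The Cauchy–Schwarz inequality gives

$$
\|\phi(W(t)f)-\phi(W(t)h)\|\le\kappa(t)\,\|f-h\|\qquad(f,h\in L_2(I)).
$$

Taking $h=0$ shows that $\phi(Wu)\in L_2(0,T;L_2(I))$ for every $u\in X:=C([0,T];L_2(I))$. The right-hand side of (3.2) therefore defines a map $\Phi:X\to X$.

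Following Bielecki [2], put $\Lambda(t)=2\int_0^t\kappa(s)\,ds$ and give $X$ the equivalent norm $\|u\|_X=\sup_te^{-\Lambda(t)}\|u(t)\|$. Then

$$
\|\Phi u(t)-\Phi\tilde u(t)\|\le\|u-\tilde u\|_X\int_0^t\kappa(s)e^{\Lambda(s)}\,ds\le\tfrac12e^{\Lambda(t)}\|u-\tilde u\|_X .
$$

So $\Phi$ is a contraction and has exactly one fixed point.

For the last assertion we use the standard linear theory [5, Chap. XVIII]. For $g\in L_2(0,T;L_2(I))$ and $v_0\in L_2(I)$, the problem $v_t-\nu v_{xx}=g$, $v(0)=v_0$ has exactly one weak solution in $L_2(0,T;H_0^1(I))\cap H^1(0,T;H^{-1}(I))$, and this space is contained in $X$. Testing with each $e_n$ shows that $v(t)=S(t)v_0+\int_0^tS(t-s)g(s)\,ds$. Taking $g=\phi(Wu)$ and $v_0=u_0-1$, we see that $u$ is a weak solution of (3.1), with $u-1$ in this space, if and only if $u\in X$ solves (3.2). □
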